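\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ol}{\overline}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{$L^2$-Stability for STFT phase retrieval with an unknown window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether one spectrogram stably determines both the signal and the window, with all errors measured in $L^2$. At finite Hermite expansions on the line we give a complete answer. Up to trivial ambiguities, recovery is Lipschitz stable unless the window is a multiple of the reflected signal, in which case the optimal H\"older exponent is $1/2$. In every dimension, we prove Lipschitz stability under an explicit condition that holds on a dense set of pairs. At two Hermite basis functions, Lipschitz stability holds if and only if their multi-indices differ in every coordinate.
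\end{abstract}

\maketitle

\section{Introduction}
In ptychography, an object $f\in L^2(\R^d)$ is scanned by a probe $g\in L^2(\R^d)$, and a detector records the modulus of the short-time Fourier transform (STFT)
\[
V_gf(x,\omega)=\langle f,M_\omega T_xg\rangle=\int_{\R^d}f(t)\ol{g(t-x)}e^{-2\pi it\cdot\omega}\,dt .
\]
The stability theory of this problem takes the window $g$ as given. In experiments it is not, and the standard algorithms reconstruct $f$ and $g$ together. This is called \emph{blind} phase retrieval.
\vspace{0.5em}

The difference between the two problems can be seen in the classical identity
\begin{equation}\label{eq:amb}
\widehat{|V_gf|^2}(\omega,-x)=\mathcal Af(x,\omega)\,\ol{\mathcal Ag(x,\omega)},
\end{equation}
where $\mathcal A$ is the ambiguity function. With a known window one has to divide the left-hand side by $\ol{\mathcal Ag}$. With an unknown window one has to factor it.
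\vspace{0.5em}

We call two pairs $(f,g)$ \emph{partners} if they have the same $|V_gf|$. Partners are produced by the group $\Gr$ of transformations
\[
(f,g)\mapsto(\lambda M_\omega T_xf,\ \lambda'M_\omega T_xg),\qquad |\lambda\lambda'|=1,
\]
and by passing to the mirror pair $(g^\vee,f^\vee)$, where $f^\vee(t)=f(-t)$. Partners obtained by these operations are called \emph{trivial}. We write $\|(f,g)\|=\|f\|+\|g\|$.

\begin{definition}\label{def}
Let $1/2\le\theta\le1$. Blind phase retrieval is \emph{stable with exponent $\theta$ at $(f_0,g_0)$} if there are finitely many partners $(f_i,g_i)$ of $(f_0,g_0)$ and a constant $M$ such that, for all $f,g\in L^2(\R^d)$,
\begin{equation}\label{eq:stab}
\min_i\inf_{S\in\Gr}\|S(f,g)-(f_i,g_i)\|\le M\,\bigl\||V_gf|-|V_{g_0}f_0|\bigr\|_{L^2(\R^{2d})}^{\theta}.
\end{equation}
\end{definition}

If $(f_0,g_0)$ has only trivial partners, the list can be taken to consist of this pair and its mirror pair. Note that nothing is assumed about the competitors $f$ and $g$.
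\vspace{0.5em}

Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BPRT} recently proved $L^2$-stability at finite Hermite expansions for a known Hermite window. We ask whether the window has to be known at all. We show that it usually does not, and that in one dimension the loss in the exceptional cases is exactly a square root.

\subsection{History and preliminaries}
For a known window, phase retrieval is never uniformly stable \cite{AG,CCD}. Local stability has been related to the connectivity of the spectrogram in \cite{ADGY,GR,FG}. The first examples of local stability in the $L^2$-norm itself are those of \cite[Theorems 1.3 and 1.5]{BPRT}; see also \cite{BR}.
\vspace{0.5em}

For the blind problem, the results we know of concern uniqueness. Bueckner \cite{Bu} showed that almost every pair of finite Hermite expansions on $\R$ has only trivial partners; see the account in \cite{BGJ}. Bonami, Garrig\'os and Jaming \cite{BGJ} treated generic Hermite expansions in the radar case $g=f$, starting from an uncertainty principle of \cite{BDJ}. Discrete models are studied in \cite{BEE,FC}. We are not aware of an earlier estimate of the form \eqref{eq:stab}. Generic uniqueness is not enough for our purposes, so we prove the uniqueness statements that we need along the way.

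\subsubsection{Function spaces}
Let $d\gamma=\pi^{-d}e^{-|z|^2}dm$ on $\C^d$, let $\|\cdot\|$ be the norm of $L^2(\gamma)$, and let $\Fo\subset L^2(\gamma)$ be the Fock space of entire functions. The Bargmann transform $B:L^2(\R^d)\to\Fo$ is unitary and maps the Hermite functions to $e_\alpha=z^\alpha/\sqrt{\alpha!}$. Up to phases, it turns time-frequency shifts into the operators
\[
W_aF(z)=e^{z\cdot\bar a-|a|^2/2}F(z-a),\qquad z\cdot w=\textstyle\sum_qz_qw_q,
\]
which are unitary on $L^2(\gamma)$. For $F,H\in\Fo$ we set
\[
[F,H](z)=e^{|z|^2/2}\langle F,W_zH^\vee\rangle,\qquad\text{so that}\qquad [e^{a\cdot z},e^{b\cdot z}]=e^{a\cdot z+\bar b\cdot\bar z-a\cdot\bar b}.
\]
Moyal's identity gives $\|[F,H]\|=\|F\|\|H\|$. Exponentials span a dense subspace of $\Fo$, and testing on them gives
\begin{equation}\label{eq:cov}
[H,F]=\ol{[F,H]},\qquad [W_aF,H]=W_a[F,H].
\end{equation}
For a polynomial $Q$ it also gives
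\begin{equation}\label{eq:diff}
[F,Q]=\sum_\mu\frac{(-1)^{|\mu|}}{\mu!}\,\partial^\mu F\;\ol{\partial^\mu Q}.
\end{equation}
We use \eqref{eq:diff} to define $[F,Q]$ for every entire $F$. In the notation of \cite{BPRT}, $[e_\alpha,e_\kappa]=\Phi_{\kappa,\alpha}$, and $[\Fo,e_\kappa]$ is the true polyanalytic Fock space $\mathcal H_\kappa$.

\subsubsection{Reformulating the problem}
If $F=Bf$, $H=Bg^\vee$ and $z=\sqrt\pi(x-i\omega)$, then
\[
|V_gf(x,\omega)|=e^{-|z|^2/2}\,|[F,H](z)|.
\]
We identify $(f,g)$ with $(F,H)$. Then $\Gr$ acts by $(F,H)\mapsto(\lambda W_aF,\lambda'W_{-a}H)$, and the mirror pair is $(H,F)$. Finite Hermite expansions become polynomials. From now on, $P$ and $Q$ are nonzero polynomials, and
\[
G=[P,Q],\qquad \delta(F,H)=\bigl\||[F,H]|-|G|\bigr\|.
\]
Thus $\delta$ is the norm on the right of \eqref{eq:stab}. Multiplying $P$ or $Q$ by a nonzero constant only rescales the problem.

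\subsection{Main results}
Let $P_\tp$ be the homogeneous part of $P$ of highest degree. We call $(P,Q)$ \emph{transversal} if
\[
\xi\cdot\nabla\bigl(P_\tp/Q_\tp\bigr)\not\equiv0\qquad\text{for every }\xi\in\C^d\setminus\{0\}.
\]
For $d=1$ this means $\deg P\ne\deg Q$. A rational function \emph{splits} if, in some unitary coordinates $z=(z',z'')$, it is the product of a nonconstant function of $z'$ and a nonconstant function of $z''$.

\begin{theorem}[Lipschitz stability]\label{thm:lip}
Let $d\ge1$. Blind phase retrieval is stable with exponent $1$ at every transversal pair $(P,Q)$. If, in addition, $P/Q$ does not split, then $(P,Q)$ has only trivial partners.
\end{theorem}

Some hypothesis is necessary. The next theorem applies in particular to the model case of \cite{BPRT}, where the signal and the window are both Gaussian.

\begin{theorem}[Loss of a square root]\label{thm:half}
Let $d\geq 1$.
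\begin{enumerate}[(i)]
\item The pair $(P,P)$ has only trivial partners, and blind phase retrieval is stable with exponent $1/2$ at $(P,P)$.
\item Suppose that $P=R(z')P_1(z'')$ and $Q=R(z')Q_1(z'')$, where $z'\in\C^{d'}$, $1\le d'\le d$, and any of the factors may be constant. Then stability at $(P,Q)$ fails for every exponent $\theta>1/2$.
\end{enumerate}
\end{theorem}

In one dimension we determine the exponent at every pair.

\begin{theorem}[The dichotomy on the line]\label{thm:line}
Let $f_0,g_0\in L^2(\R)$ be nonzero finite linear combinations of Hermite functions. Then \eqref{eq:stab} holds with the list $(f_0,g_0)$, $(g_0^\vee,f_0^\vee)$ and
\[
\theta=\begin{cases}1&\text{if }g_0\notin\C f_0^\vee,\\ 1/2&\text{if }g_0\in\C f_0^\vee.\end{cases}
\]
In the second case no larger exponent is possible.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge1$.
\begin{enumerate}[(i)]
\item Blind phase retrieval from $|\Phi_{\kappa,\alpha}|$, that is, at $(e_\alpha,e_\kappa)$, is stable with exponent $1$ if and only if $\alpha_q\ne\kappa_q$ for every $q$.
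\item For every nonzero finite Hermite expansion $g_0$ there is a dense set of $f_0\in L^2(\R^d)$ such that $(f_0,g_0)$ has only trivial partners and \eqref{eq:stab} holds with $\theta=1$.
\end{enumerate}
\end{corollary}

Our proofs use compactness and do not give numerical values for $M$.

\section{Proof of Theorem~\ref{thm:lip}}

\subsection{Outline of the proof}
Let $\chi=G/|G|$, which is defined almost everywhere. The formal derivative of $(F,H)\mapsto|[F,H]|$ at $(P,Q)$ is the bounded real-linear operator
\[
\Lambda(u,v)=\Re\bigl(\bar\chi\,([u,Q]+[P,v])\bigr)=\Re\bigl(\bar\chi[u,Q]+\chi[v,P]\bigr).
\]
Its kernel contains the tangent space to the orbit $\Gr(P,Q)$, which is
\[
T=\{(\lambda P+X_aP,\ \lambda'Q-X_aQ):a\in\C^d,\ \Re(\lambda+\lambda')=0\},\qquad X_a=z\cdot\bar a-a\cdot\nabla .
\]
The parameters $a,\lambda,\lambda'$ can be read off from leading terms, so the orbit map is an immersion.
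\vspace{0.5em}

\noindent\textbf{The local reduction (Section~\ref{s:local}).} Pairs with small $\delta$ are close to a partner modulo $\Gr$, and the component along $T$ can be removed.
\vspace{0.5em}

\noindent\textbf{The estimate at infinity (Section~\ref{s:inf}).} A perturbation that escapes to infinity may be much larger than $G$ there, so one cannot linearize. However, convexity gives
\begin{equation}\label{eq:convex}
|G+U|-|G|\ge\Re(\bar\chi U)
\end{equation}
for every $U$, so the measurement controls the positive part of $\Lambda$. Rapid oscillation makes this sufficient, unless the perturbations of the signal and the window cancel. Transversality excludes such cancellation.
\vspace{0.5em}

\noindent\textbf{Partners and the kernel of $\Lambda$ (Sections~\ref{s:part} and~\ref{s:ker}).} A Gaussian average of $|[F,H]|^2$ is a sum of squared moduli of entire functions. Comparing degrees in this sum identifies the partners and shows that $\ker\Lambda=T$.

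\subsection{The local reduction}\label{s:local}
The following proposition replaces \cite[Proposition 2.3]{BPRT}, which requires a fixed reproducing kernel Hilbert space.

\begin{proposition}\label{prop:local}
Suppose that $\delta(F_j,H_j)\to0$. Along a subsequence, there are $S_j\in\Gr$ such that $S_j(F_j,H_j)$ converges in norm to a partner of $(P,Q)$.

Suppose that the limit is $(P,Q)$, and let $\Pi$ be a real-linear projection of $\Fo\times\Fo$ onto $T$ that depends on finitely many Taylor coefficients. Then we can also arrange that $\Pi\bigl(S_j(F_j,H_j)-(P,Q)\bigr)=0$.
\end{proposition}

\begin{proof}
Since $\|F_j\|\|H_j\|\to\|G\|>0$, we may assume that $\|F_j\|=\|H_j\|$. Let $(f_j,g_j)$ be the corresponding pairs in $L^2(\R^d)$. The densities $|V_{g_j}f_j|^2$ converge in $L^1$ and are therefore tight. After normalization, their $x$-marginals are the laws of $X_j-Y_j$, where $X_j,Y_j$ are independent with densities proportional to $|f_j|^2,|g_j|^2$.

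We apply a classical argument in each coordinate. If $\mathbb P(|X_j-Y_j|\le r)>1-\eta>1/2$, then conditioning on $Y_j$ gives an interval of length $2r$ that contains $X_j$ with probability greater than $1-\eta$. This interval contains any median $m_j$ of $X_j$. So $X_j-m_j$ is tight, and hence so is $Y_j-m_j$.

The $\omega$-marginals give the same conclusion for $\hat f_j,\hat g_j$. After a joint time-frequency shift, $|f_j|^2$, $|\hat f_j|^2$, $|g_j|^2$ and $|\hat g_j|^2$ are thus all tight. A bounded set in $L^2$ that is tight in both time and frequency is precompact \cite{Pe}. This proves the first claim.

The map $(S,F,H)\mapsto\Pi(S(F,H)-(P,Q))$ is smooth, because $\langle W_aF,e_\alpha\rangle=\langle F,W_{-a}e_\alpha\rangle$. Its derivative in $S$ at $(\mathrm{id},P,Q)$ is an isomorphism onto $T$. The implicit function theorem gives the second claim.
\end{proof}

Rescaling shows that $\inf_S\|S(F,H)-(P,Q)\|\le2(\delta+\|G\|)^{1/2}+\|(P,Q)\|$. Hence \eqref{eq:stab} is automatic on each set $\{\delta\ge\delta_0\}$ with $\delta_0>0$, and it can only fail along a sequence with $\delta\to0$.

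\subsection{The estimate at infinity}\label{s:inf}
We need a fact from H\"ormander's theory of localizations at infinity \cite[Section 10.2]{Ho}, whose proof we recall.

\begin{lemma}\label{lem:hor}
Suppose that $|a_j|\to\infty$, $a_j/|a_j|\to\xi$ and $P(a_j+\cdot)/\|P(a_j+\cdot)\|\to P_\infty$. Then $\xi\cdot\nabla P_\infty=0$.
\end{lemma}

\begin{proof}
By the curve selection lemma, the same limits are attained as $r\to\infty$ along a semialgebraic curve $a(r)$ with $|a(r)|=r$. Put $A(r)=\|P(a(r)+\cdot)\|$. Puiseux expansions show that $a(r+t)-a(r)\to t\xi$ and $A(r+t)/A(r)\to1$ for each real $t$. Hence $P(a(r+t)+z)/A(r+t)$ converges both to $P_\infty(z)$ and to $P_\infty(z+t\xi)$.
\end{proof}

The next proof follows the method of limit operators. The averaging in its second step is a one-sided version of the averaging over circles in \cite[Propositions 2.9 and 2.10]{BPRT}.

\begin{proposition}\label{prop:inf}
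Let $(u_j,v_j)\rightharpoonup0$ weakly in $\Fo\times\Fo$, and suppose that $\|\Lambda(u_j,v_j)_+\|\to0$. Then $\|(u_j,v_j)\|\to0$ in each of the following cases:
\begin{enumerate}[(a)]
\item $(P,Q)$ is transversal;
\item $d=1$ and $P,Q$ are linearly independent;
\item $P=Q$ and $u_j=v_j$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose not. After passing to a subsequence and rescaling, $\nu_j=(|u_j|^2+|v_j|^2)\gamma$ is a probability measure. We pass to further subsequences without comment.
\vspace{0.5em}

\noindent\emph{Step 1: Choice of centers.}
Choose positive $\eta_j\to0$ with $\|\Lambda(u_j,v_j)_+\|^2\le\eta_j$. The measure
\[
\nu_j'=\nu_j+\eta_j^{-1}\Lambda(u_j,v_j)_+^2\,\gamma
\]
has mass at most $2$. Since $u_j,v_j\to0$ locally uniformly, there are $r_j\to\infty$ with $\nu_j(B(0,r_j+1))\le1/2$. By Fubini,
\[
\int_{|a|>r_j}\nu_j(B(a,1))\,dm(a)\ge\tfrac12m(B(0,1)),\qquad
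\iint e^{-|z-a|}d\nu'_j(z)\,dm(a)\le2\int e^{-|z|}dm .
\]
So there are points $a_j$ with $|a_j|>r_j$ and a constant $C=C(d)$ such that
\begin{equation}\label{eq:center}
0<\int e^{-|z-a_j|}d\nu'_j(z)\le Cn_j,\qquad n_j:=\nu_j(B(a_j,1)).
\end{equation}
Put $u_j^\sharp=n_j^{-1/2}W_{-a_j}u_j$ and $v_j^\sharp=n_j^{-1/2}W_{-a_j}v_j$. By \eqref{eq:center} and Montel's theorem, these converge locally uniformly to entire functions $u,v$. They are not both zero, because $\int_{B(0,1)}(|u|^2+|v|^2)d\gamma=1$.
\vspace{0.5em}

\noindent\emph{Step 2: The limit equation.}
Let $\xi$, $P_\infty$ and $Q_\infty$ be limits as in Lemma~\ref{lem:hor}, and put $G_\infty=[P_\infty,Q_\infty]\neq0$. By \eqref{eq:diff} we have $G(a+\cdot)=[P(a+\cdot),Q(a+\cdot)]$. Hence $\chi_j=\chi(a_j+\cdot)$ converges almost everywhere to $\chi_\infty=G_\infty/|G_\infty|$, and
\[
A_j:=\bar\chi_j[u_j^\sharp,Q]+\chi_j[v_j^\sharp,P]\longrightarrow A:=\bar\chi_\infty[u,Q]+\chi_\infty[v,P]\qquad\text{in }L^2_{\rm loc}.
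\]
By \eqref{eq:cov} and \eqref{eq:center}, for each $r>0$,
\[
\int_{B(0,r)}\Bigl(\Re\bigl(e^{i\Im(z\cdot\bar a_j)}A_j\bigr)\Bigr)_+^2d\gamma
=\frac1{n_j}\int_{B(a_j,r)}\Lambda(u_j,v_j)_+^2\,d\gamma\le Ce^r\eta_j\to0 .
\]
The function $(\cos t)_+^2$ has mean $1/4$ and an absolutely convergent Fourier series. By the Riemann--Lebesgue lemma, the left-hand side tends to $\frac14\int_{B(0,r)}|A|^2d\gamma$. Thus $A=0$, that is,
\begin{equation}\label{eq:limit}
[Q_\infty,P_\infty]\,[u,Q]+[P_\infty,Q_\infty]\,[v,P]=0 .
\end{equation}

\noindent\emph{Step 3: Excluding solutions.}
The left-hand side of \eqref{eq:limit} is a polynomial in $\bar z$ with entire coefficients, so all these coefficients vanish. If $F\ne0$, the part of $[F,Q]$ of highest degree in $\bar z$ is $F\,\ol{Q_\tp}$. Therefore both $u$ and $v$ are nonzero, and
\[
(Q_\infty u)(z)\,\ol{(P_\infty Q)_\tp(w)}+(P_\infty v)(z)\,\ol{(Q_\infty P)_\tp(w)}=0\qquad\text{for all }z,w .
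\]
It follows that $P_\tp/Q_\tp$ is a constant multiple of $(P_\infty)_\tp/(Q_\infty)_\tp$. By Lemma~\ref{lem:hor}, this function is annihilated by $\xi\cdot\nabla$, which contradicts (a).

In case (b), $P_\infty$ and $Q_\infty$ are constants, so $v$ is a multiple of $u$. Then \eqref{eq:limit} reads $[u,R]=0$ for a nontrivial linear combination $R$ of $P$ and $Q$. This forces $R=0$, a contradiction.

In case (c), $u=v$ and $P_\infty=Q_\infty$, so \eqref{eq:limit} gives $[u,P]=0$. This is again a contradiction.
\end{proof}

\subsection{Partners}\label{s:part}
Put $c_\mu=2^{-|\mu|}/\mu!$ and
\[
D_\mu(F,H)(z)=\partial_y^\mu\bigl(F(z+y)H(z-y)\bigr)\big|_{y=0}.
\]
These are Hirota's bilinear derivatives. We write $D_q$ when $\mu$ is the $q$-th unit multi-index. The next identity is a smoothed form of \eqref{eq:amb}. It is in the spirit of Bueckner's operator formulation of the problem, and its right-hand side is familiar in optics as one output of a balanced beam splitter.

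\begin{lemma}\label{lem:K}
For $F,H\in\Fo$ and $z\in\C^d$, write $z_\pm=z\pm y/\sqrt2$. Then
\begin{equation}\label{eq:K}
\int|[F,H](z_+)|^2d\gamma(y)=\int|F(z_+)H(z_-)|^2d\gamma(y)=\sum_\mu c_\mu|D_\mu(F,H)(z)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The second equality is Parseval's identity. Completing squares and using $|H(z)|\le e^{|z|^2/2}\|H\|$ shows that both integrals are at most $2^de^{2|z|^2}\|F\|^2\|H\|^2$. By density it is enough to check that
\[
\int[F_1,H_2](z_+)\,\ol{[F_2,H_1](z_+)}\,d\gamma(y)=\int F_1(z_+)H_1(z_-)\,\ol{F_2(z_+)H_2(z_-)}\,d\gamma(y)
\]
for $F_i=e^{a_i\cdot z}$ and $H_i=e^{b_i\cdot z}$. Both sides equal
\[
\exp\Bigl((a_1+b_1)\cdot z+\ol{(a_2+b_2)\cdot z}+\tfrac12(a_1-b_1)\cdot\ol{(a_2-b_2)}\Bigr).\qedhere
\]
\end{proof}

From now on, $D_\mu=D_\mu(P,Q)$ and $N=\deg PQ$, so that $D_0=PQ$ and $\deg D_\mu\le N-|\mu|$. By polarization, $|G|$ determines
\[
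K(z,w)=\sum_\mu c_\mu D_\mu(z)\ol{D_\mu(w)} .
\]
The next lemma is of the same type as \cite[Lemma 2.1]{BGJ}.

\begin{lemma}\label{lem:poly}
Every partner of $(P,Q)$ is $\Gr$-equivalent to a pair of polynomials $(\tilde P,\tilde Q)$ with $\tilde P\tilde Q=PQ$. In particular, the partners form finitely many orbits.
\end{lemma}

\begin{proof}
Let $(F,H)$ be a partner. By \eqref{eq:K}, the function $y\mapsto F(z_+)H(z_-)$ has Fock norm $O((1+|z|)^N)$. So $F(z+y)H(z-y)$ is a polynomial in $z$ for each $y$.

In particular $FH$ is a polynomial. Irreducible algebraic hypersurfaces are irreducible as analytic sets, so $F$ and $H$ are polynomials times $e^{\phi}$ and $e^{-\phi}$, respectively, with $\phi$ entire. Then $e^{\phi(z+y)-\phi(z-y)}$ is rational in $z$, hence constant in $z$. Thus $\phi$ is affine, and an element of $\Gr$ turns $(F,H)$ into a pair of polynomials $(\tilde P,\tilde Q)$.

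The part of $K$ of highest degree in $\bar w$ is $D_0(z)\ol{(D_0)_\tp(w)}$. Hence $\tilde P\tilde Q=\lambda PQ$ with $|\lambda|=1$, and we can absorb $\lambda$ into $\tilde P$.
\end{proof}

\begin{proposition}\label{prop:part}
Let $(P,Q)$ be transversal. Then each pair $(\tilde P,\tilde Q)$ in Lemma~\ref{lem:poly} is transversal. It is a trivial partner unless $P/Q$ splits.
\end{proposition}

\begin{proof}
Let $\mathbf D=(D_1,\dots,D_d)=PQ\,\nabla\log(P/Q)$, and let $\mathbf D^\circ=Q_\tp^2\nabla(P_\tp/Q_\tp)$ be its part of degree $N-1$. Transversality means that the values of $\mathbf D^\circ$ span $\C^d$.

Cancel the common term $\mu=0$ in the two expressions for $K$, and compare the parts of degree $N-1$ in $\bar w$:
\[
\mathbf D(z)\cdot\ol{\mathbf D^\circ(w)}=\tilde{\mathbf D}(z)\cdot\ol{\tilde{\mathbf D}^\circ(w)} .
\]
The part of degree $N-1$ in $z$ says that $\mathbf D^\circ$ and $\tilde{\mathbf D}^\circ$ have the same Gram kernel. So $\tilde{\mathbf D}^\circ=U\mathbf D^\circ$ for a unitary matrix $U$. This proves the first claim, and it also gives $\tilde{\mathbf D}=U\mathbf D$.

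Let $p_i$ be the distinct irreducible factors of $PQ$, and let $m_i,\tilde m_i\in\mathbb Z$ be their exponents in $P/Q$ and $\tilde P/\tilde Q$. Then
\[
\sum_i(\tilde m_i-m_iU)\frac{\nabla p_i}{p_i}=0 .
\]
Hence $p_i$ divides $(\tilde m_i-m_iU)\nabla p_i$, which has smaller degree and must vanish. So $\tilde m_i=\pm m_i$, and $U\nabla p_i=\pm\nabla p_i$ with the same sign whenever $m_i\ne0$.

If only one sign occurs, then $\tilde P/\tilde Q$ is a multiple of $P/Q$ or of $Q/P$, and the partner is trivial. Otherwise $P/Q$ splits, because the eigenspaces of $U$ are orthogonal.
\end{proof}

\subsection{The kernel of $\Lambda$}\label{s:ker}
The degree of a rational function will mean the degree of its numerator minus that of its denominator. Let $V=\operatorname{span}\{D_\mu\}$. Every element of $V$ is a multiple of $D_0$ plus a polynomial of degree less than $N$.

\begin{lemma}\label{lem:rat}
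\begin{enumerate}[(i)]
\item If $u$ is entire and $\nabla(u/P)$ is rational, then $u$ is a polynomial.
\item If $\psi$ is rational and each $\partial_q\psi$ is a constant plus a function of negative degree, then $\psi$ is a linear form plus a function of degree at most $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $P^2\nabla(u/P)$ is entire and rational, hence a polynomial of degree at most some $p\ge 0$. If $P_\tp(\zeta)\ne0$, integration gives $u(t\zeta)=O(|t|^{p+1+\deg P})$ as $t\to\infty$ in $\C$. The homogeneous parts of $u$ of higher degree therefore vanish at all such $\zeta$, and so vanish identically.

(ii) Subtract a linear form so that the constants are zero. Then $z\cdot\nabla\psi$ has degree at most $0$. If $\deg\psi\geq1$, Euler's identity would give $\deg(z\cdot\nabla\psi)=\deg\psi$.
\end{proof}

Let $(u,v)\in\ker\Lambda$. A dot denotes the derivative at $\eps=0$ along $(P+\eps u,Q+\eps v)$, with $\eps$ real. The derivative of $|[P+\eps u,Q+\eps v]|^2$ vanishes, so Lemma~\ref{lem:K} and polarization give an identity between finite sums:
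\begin{equation}\label{eq:L}
L(z,w):=\sum_\mu c_\mu\dot D_\mu(z)\ol{D_\mu(w)}=-\sum_\mu c_\mu D_\mu(z)\ol{\dot D_\mu(w)} .
\end{equation}
Thus $L$ is a polynomial in $\bar w$ with coefficients in $V$. Its part of degree $N$ shows that $\dot D_0\in V$. We also record the implication
\begin{equation}\label{eq:imag}
\deg u\le\deg P\ \text{ and }\ \deg v\le\deg Q\quad\Longrightarrow\quad\dot D_0\in i\R D_0 .
\end{equation}
Indeed, in this case only $\mu=0$ contributes to the degree $N$ in $\bar w$ on either side of \eqref{eq:L}. This gives $\dot D_0=\lambda D_0$ with $\lambda=-\bar\lambda$.

\begin{proposition}\label{prop:ker}
If $(P,Q)$ is transversal, then $\ker\Lambda=T$.
\end{proposition}

\begin{proof}
Let $(u,v)\in\ker\Lambda$. The components of $\mathbf D^\circ$ are linearly independent, so the part of $L$ of degree $N-1$ in $\bar w$ shows that $\dot D_q\in V$ for every $q$. With $\eta=u/P+v/Q$ and $\psi=u/P-v/Q$, we have
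\[
\dot D_0=D_0\eta,\qquad\dot D_q=D_0\,\partial_q\psi+D_q\eta .
\]
Hence $\eta$ is rational of degree at most $0$, and each $\partial_q\psi$ is a constant plus a rational function of negative degree. By Lemma~\ref{lem:rat}, $u$ and $v$ are polynomials, and $\psi$ is a linear form plus a function of degree at most $0$.

We remove the linear form by subtracting a pair $(X_aP,-X_aQ)\in T$. Then \eqref{eq:imag} applies. After subtracting an element of $i\R(P,0)\subset T$, we have $\eta=0$.

Comparing the degree $N-1$ in $\bar w$ in \eqref{eq:L} now shows that each $\dot D_q$ is a linear combination of $D_1,\dots,D_d$. So each $\partial_q\psi$ is a linear combination of the components of $\nabla\log(P/Q)$, and has a square-free denominator. But if $\psi$ had a pole along a hypersurface, some $\partial_q\psi$ would have a pole of order at least two there. Thus $\psi$ is a polynomial of degree at most $0$, and $(u,v)\in\C(P,-Q)\subset T$.
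\end{proof}

\subsection{Finishing the proof}\label{s:finish}
\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The second assertion is contained in Proposition~\ref{prop:part}. For the first, choose one polynomial pair in each orbit of partners, and suppose that \eqref{eq:stab} fails for this list with $\theta=1$.

By Proposition~\ref{prop:local}, we may assume that a violating sequence $(F_j,H_j)$ converges to a pair in the list. That pair is transversal, so we may rename it $(P,Q)$. Let $\Pi$ be the real orthogonal projection onto $T$. We can then write
\[
(F_j,H_j)=(P,Q)+\eps_j(u_j,v_j),\qquad\|(u_j,v_j)\|=1,\qquad\Pi(u_j,v_j)=0,
\]
with $0<\eps_j\to0$ and $\delta(F_j,H_j)=o(\eps_j)$.

Put $U_j=[u_j,Q]+[P,v_j]$. Since $[F_j,H_j]=G+\eps_jU_j+\eps_j^2[u_j,v_j]$, we have
\begin{equation}\label{eq:quot}
\eps_j^{-1}\bigl(|G+\eps_jU_j|-|G|\bigr)\to0\qquad\text{in }L^2(\gamma).
\end{equation}
Pass to a subsequence with weak limit $(u,v)$. Then $U_j$ converges pointwise, and the quotient in \eqref{eq:quot} tends to $\Lambda(u,v)$ wherever $G\ne0$. So $(u,v)$ lies in $\ker\Lambda\cap\ker\Pi$, which is $\{0\}$ by Proposition~\ref{prop:ker}.

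By \eqref{eq:convex} and \eqref{eq:quot}, $\|\Lambda(u_j,v_j)_+\|\to0$. Proposition~\ref{prop:inf} gives $\|(u_j,v_j)\|\to0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}
When $P=Q$, the kernel of $\Lambda$ contains every pair $(b,-b)$, so we have to expand to second order. In this case $G$ is real. For $u,b\in\Fo$ and real $\eps$, set
\begin{equation}\label{eq:curve}
F_\eps=P+\eps b+\eps^2u,\qquad H_\eps=P-\eps b+\eps^2u .
\end{equation}
Uniformly for bounded $u$ and $b$, we have in $L^2(\gamma)$
\begin{equation}\label{eq:XY}
[F_\eps,H_\eps]=G+i\eps Y+\eps^2Z+O(\eps^3),\qquad Y=2\Im[b,P],\quad Z=2\Re[u,P]-[b,b].
\end{equation}
Both $Y$ and $Z$ are real. We impose the conditions
\begin{equation}\label{eq:gauge}
b\perp P_\tp,\qquad b\perp z_qP_\tp\quad(1\le q\le d),\qquad\Im\langle u,P_\tp\rangle=0 .
\end{equation}
These are $2d+3=\dim_\R T$ real conditions on the pair $(u+b,u-b)$, and no nonzero element of $T$ satisfies them. They therefore define the kernel of a projection $\Pi$ as in Proposition~\ref{prop:local}.

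\subsection{Rigidity to second order}
\begin{lemma}\label{lem:second}
All partners of $(P,P)$ lie in its $\Gr$-orbit. Moreover, if \eqref{eq:gauge} holds and $2GZ+Y^2=0$, then $u=b=0$.
\end{lemma}

\begin{proof}
Let $(\tilde P,\tilde Q)$ be a partner with $\tilde P\tilde Q=P^2$. By \eqref{eq:K} and the symmetry $y\mapsto-y$,
\[
\frac12\int\bigl(|\tilde P(z_+)\tilde Q(z_-)|-|\tilde P(z_-)\tilde Q(z_+)|\bigr)^2d\gamma(y)
=\int\bigl(|\tilde P(z_+)\tilde Q(z_-)|^2-|P(z_+)P(z_-)|^2\bigr)d\gamma(y)=0
\]
for every $z$. So $|\tilde P/\tilde Q|$ is constant, and the first claim follows from Lemma~\ref{lem:poly}.

For the second claim, put $\beta=b/P$ and write $D_\mu(F_\eps,H_\eps)=D_\mu+\eps B_\mu+\eps^2E_\mu+\cdots$. Then
\[
B_0=0,\qquad B_q=2P^2\partial_q\beta,\qquad E_0=2uP-b^2 .
\]
The function $2GZ+Y^2$ is the coefficient of $\eps^2$ in $|[F_\eps,H_\eps]|^2$. So the coefficient of $\eps^2$ vanishes throughout \eqref{eq:K}, and polarization gives
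\begin{equation}\label{eq:second}
\sum_\mu c_\mu\Bigl(E_\mu(z)\ol{D_\mu(w)}+D_\mu(z)\ol{E_\mu(w)}+B_\mu(z)\ol{B_\mu(w)}\Bigr)=0 .
\end{equation}

Let $\ell$ be a finite linear combination of point evaluations that vanishes on $V$. Applying $\ell$ in $z$ and its conjugate in $w$ gives $\sum c_\mu|\ell(B_\mu)|^2=0$. As $V$ is finite-dimensional, it follows that every $B_\mu$ belongs to $V$. By Lemma~\ref{lem:rat}, $b$ is a linear form times $P$ plus a polynomial of degree at most $\deg P$. The linear form vanishes by \eqref{eq:gauge}.

Now \eqref{eq:second} shows that $\sum c_\mu E_\mu\ol{D_\mu(w)}\in V$ for all $w$. Hence $E_0\in V$, and $u$ is a polynomial of degree at most $\deg P$. As in \eqref{eq:imag}, the part of \eqref{eq:second} of degree $N$ in $\bar w$ gives $E_0=isP^2$ with $s\in\R$. Away from the zeros of $P$, this means that
\[
F_\eps=Pe^{\eps\beta+is\eps^2/2}+O(\eps^3),\qquad H_\eps=Pe^{-\eps\beta+is\eps^2/2}+O(\eps^3).
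\]
The coefficient of $\eps^2$ in the middle term of \eqref{eq:K} is therefore
\[
2\int|P(z_+)P(z_-)|^2\bigl(\Re\beta(z_+)-\Re\beta(z_-)\bigr)^2d\gamma(y).
\]
It vanishes for all $z$, so $\beta$ is constant. By \eqref{eq:gauge}, first $b=0$ and then $u=0$.
\end{proof}

\subsection{The H\"older estimate}
\begin{proof}[Proof of Theorem~\ref{thm:half}(i)]
Suppose that the estimate fails. By Proposition~\ref{prop:local} and Lemma~\ref{lem:second}, there is a violating sequence that converges to $(P,P)$ and whose difference from $(P,P)$ lies in $\ker\Pi$. We write it in the form \eqref{eq:curve}, with parameters $\eps_j\to0$ and $u_j,b_j$ satisfying \eqref{eq:gauge}, normalized by
\[
\|u_j\|+\|b_j\|^2=1 .
\]
Its distance to $(P,P)$ is $O(\eps_j)$, so $\delta=o(\eps_j^2)$ along the sequence. We may assume that $u_j\rightharpoonup u$ and $b_j\rightharpoonup b$. Define $Y_j,Z_j$ and $Y,Z$ by \eqref{eq:XY}. Then
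\[
\Delta_j:=|G+i\eps_jY_j+\eps_j^2Z_j|-|G|\qquad\text{satisfies}\qquad\|\Delta_j\|=o(\eps_j^2).
\]
Squaring the modulus, we obtain
\begin{equation}\label{eq:L1}
2GZ_j+Y_j^2=\eps_j^{-2}\bigl(2|G|\Delta_j+\Delta_j^2\bigr)-\eps_j^2Z_j^2\longrightarrow0\qquad\text{in }L^1(\gamma).
\end{equation}

By Cauchy--Schwarz, $\int_{|z|>r}Y_j^2d\gamma\le C\|G\mathbf 1_{|z|>r}\|+o(1)$. Since $Y_j\to Y$ locally uniformly, it follows that $Y_j\to Y$ in $L^2(\gamma)$. We have $\Lambda(i(b_j-b),i(b_j-b))=-\chi(Y_j-Y)$, so Proposition~\ref{prop:inf}(c) gives $b_j\to b$ in norm.

We can now pass to the pointwise limit in \eqref{eq:L1}, and we find $2GZ+Y^2=0$. By Lemma~\ref{lem:second}, $u=b=0$. In particular, $\|b_j\|\to0$.

Finally, \eqref{eq:convex} gives
\[
\eps_j^{-2}\Delta_j\ge\chi Z_j=\Lambda(u_j,u_j)-\chi[b_j,b_j].
\]
Hence $\|\Lambda(u_j,u_j)_+\|\to0$, and $\|u_j\|\to0$ by Proposition~\ref{prop:inf}(c). This contradicts the normalization.
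\end{proof}

\subsection{Optimality of the exponent}
A fixed direction $b$ does not suffice here. Near a hypersurface on which $G$ vanishes to first order and $Y$ does not vanish, $|G+i\eps Y|-|G|$ has norm of order $\eps^{3/2}$. We therefore let $b$ vary, so that $Y$ becomes very small near the zeros of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:half}(ii)]
We first work on $\C^{d'}$. We construct a set $\Omega$, outside of which $[R,R]\ge1$, and unit vectors $b_m\rightharpoonup0$ such that $Y_m=2\Im[b_m,R]$ satisfies, for large $m$,
\begin{equation}\label{eq:Ym}
\|Y_m^2\|\le C^m,\qquad\|Y_m\mathbf 1_\Omega\|\le C^mm^{-m/2}.
\end{equation}
Here $C$ denotes constants independent of $m$. If $R$ is constant, normalize it to be $1$, and take $\Omega=\emptyset$ and $b_m=z_1^m/\sqrt{m!}$.

If $r=\deg R\ge1$, take $b_m=R^m/\|R^m\|$ and $\Omega=\{|R|\le C_0(1+|z|)^{r-1}\}$. For large $C_0$, formula \eqref{eq:diff} gives $[R,R]\ge1$ outside $\Omega$. Choose a unit vector $\zeta$ with $R_\tp(\zeta)\ne0$. For large $m$,
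\[
\|R^m\|\ge|R(\sqrt m\zeta)|^me^{-m/2}\ge C^{-m}m^{rm/2}.
\]
So $b_m\to0$ pointwise, and hence weakly. Formula \eqref{eq:diff} also gives $|[R^m,R]|\le C^m|R|^{m-r}(1+|z|)^C$. Together with $\|(1+|z|)^p\|\le(Cp)^{p/2}$ for $p\ge1$, these bounds imply \eqref{eq:Ym}.

Now set $\eps_m=m^{-m/2}$ and
\[
(F_m,H_m)=\bigl((R+\eps_mb_m)P_1,\ (R-\eps_mb_m)Q_1\bigr).
\]
The bracket factors over $z'$ and $z''$, and $0\le|s+it|-|s|\le\min(|t|,t^2/|s|)$ for real $s,t$. Therefore
\[
\delta(F_m,H_m)\le C\bigl(\eps_m^2+\eps_m^2\|Y_m^2\|+\eps_m\|Y_m\mathbf 1_\Omega\|\bigr)\le C^m\eps_m^2=\eps_m^{2-o(1)} .
\]

Suppose that \eqref{eq:stab} holds with some $\theta>1/2$. Along a subsequence, there are $S_m\in\Gr$ such that $S_m(F_m,H_m)$ is within $o(\eps_m)$ of a fixed partner. Comparing norms, and using $W_aP\rightharpoonup0$ as $|a|\to\infty$, we see that the $S_m$ stay in a compact set. So we may assume that $S_m\to S$, and the partner is $S(P,Q)$. Thus
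\[
(F_m,H_m)=S_m^{-1}S(P,Q)+o(\eps_m),\qquad S_m^{-1}S\to\mathrm{id}.
\]
Since the orbit map is an immersion, the distance from $(b_mP_1,-b_mQ_1)$ to $T$ tends to zero. This is impossible for a weakly null sequence of constant positive norm, because $T$ is finite-dimensional.
\end{proof}

\section{Proof of Theorem~\ref{thm:line}}
Let $d=1$. By Theorems~\ref{thm:lip} and~\ref{thm:half}, it remains to treat distinct monic polynomials $P,Q$ of the same degree $n$. Proposition~\ref{prop:inf}(b) covers this case. The argument of Section~\ref{s:finish} therefore applies unchanged once we prove the following.

\begin{proposition}\label{prop:equal}
If $P\neq Q$ are monic of degree $n$, then $\ker\Lambda=T$, and $(P,Q)$ has only trivial partners.
\end{proposition}

We derive both statements from one differential equation. The expansion in $\bar w$, the relation \eqref{eq:mob} and the idea of a final sign obstruction appear for exact partners in the radar problem in \cite[Section 2.3]{BGJ}, where $PQ$ is assumed to have simple zeros. We cannot make that assumption, since the difficulty for $\ker\Lambda$ lies at the common zeros of $P$ and $Q$.

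\subsection{Two invariants}
Put $\tau=(\log(P/Q))'$, $\sigma=(\log PQ)''$ and $h_m=D_m/D_0=O(z^{-m})$. Expanding $\log(P(z+y)Q(z-y))$ in $y$ gives
\[
h_1=\tau,\quad h_2=\tau^2+\sigma,\quad h_3=\tau^3+3\tau\sigma+\tau'',\quad h_4=\tau^4+6\tau^2\sigma+4\tau\tau''+3\sigma^2+\sigma'' .
\]
At infinity, write
\[
\tau=tz^{-2}+t^{(3)}z^{-3}+t^{(4)}z^{-4}+\cdots,\qquad\sigma=-2nz^{-2}+s^{(3)}z^{-3}+s^{(4)}z^{-4}+\cdots,
\]
and set $c=\bar t/n$ and $J=\tau^2-2c\tau$. We expand
\[
\frac{K(z,w)}{D_0(z)\ol{D_0(w)}}=\sum_m\frac{h_m(z)\ol{h_m(w)}}{2^mm!}
\]
at $w=\infty$. The coefficient of $\bar w^{-1}$ is zero, and that of $\bar w^{-2}$ is $-\frac n4(J+\sigma)$. The coefficient of $\bar w^{-4}$ is
\[
\tfrac12\ol{t^{(4)}}\,\tau+\tfrac18\bigl(n^2c^2+\ol{s^{(4)}}\bigr)(\tau^2+\sigma)+\tfrac{n(n-1)}{32}(h_4-4ch_3).
\]
A direct computation gives
\[
h_4-4ch_3=J^2+6\sigma J+2J''+3\sigma^2+\sigma''-4c^2\tau^2-4(\tau')^2 .
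\]
So the coefficient of $\bar w^{-4}$ is $\frac n8I$ plus a polynomial in $J,J'',\sigma,\sigma'',\ol{s^{(4)}}$ whose coefficients depend only on $n$, where
\[
I=c^2(\tau^2+n\sigma)-(n-1)(\tau')^2+k\tau,\qquad k=\bigl(4\ol{t^{(4)}}+2c\,\ol{s^{(4)}}\bigr)/n .
\]
Thus $K$ and $D_0$ determine $J$ and $I$. Likewise, $\dot K=0$ and $\dot D_0=0$ imply $\dot J=\dot I=0$ along a curve of monic pairs of degree $n$.

\subsection{Reduction to a differential equation}
If Proposition~\ref{prop:equal} fails, we are in one of two cases.
\vspace{0.5em}

\noindent\emph{Case A: there is a nontrivial partner.}
By Lemma~\ref{lem:poly}, we may take it to be a pair of monic polynomials with $\tilde P\tilde Q=PQ$. Its coefficient of $\bar w^{-1}$ is $\frac12(\deg\tilde P-\deg\tilde Q)\tilde\tau$, so both degrees equal $n$. Hence $\tilde J=J$ and $\tilde I=I$. Put
\[
\tau_1=\tfrac12(\tau+\tilde\tau),\qquad\tau_2=\tfrac12(\tau-\tilde\tau),\qquad\iota=1 .
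\]
Neither function is zero, because the partner is nontrivial.
\vspace{0.5em}

\noindent\emph{Case B: there is $(u,v)\in\ker\Lambda\setminus T$.}
We use \eqref{eq:L}. Since $\dot D_0\in V$, the function $\eta=u/P+v/Q$ is rational of degree at most $0$. The coefficient of $\bar w^{-2}$ in $L/\ol{D_0(w)}$ shows that
\[
\dot D_2-2c\dot D_1=D_0\bigl(2(\tau-c)\dot\tau+\eta''+\eta(J+\sigma)\bigr)
\]
belongs to $V$. As $\tau$ is not constant, $\dot\tau=(u/P-v/Q)'$ is rational. By Lemma~\ref{lem:rat}, $u$ and $v$ are polynomials. If either has degree greater than $n$, their leading terms are opposite.

Suppose that $\deg u=n+1+p$ with $p\ge1$. Then $\dot D_1$ has degree exactly $2n+p$, and every other $\dot D_m$ has smaller degree. The coefficient of $z^{2n+p}$ in \eqref{eq:L} gives $D_1=0$, which is false.

So $u$ and $v$ have degree at most $n+1$. Subtracting elements of $T$ and using \eqref{eq:imag}, we may assume that $\eta=0$ and $\deg u,\deg v<n$. The pairs $(P+\eps u,Q+\eps v)$ are then monic of degree $n$, so $\dot J=\dot I=0$. Put
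\[
\tau_1=\tau,\qquad\tau_2=\dot\tau=2(u/P)'=-2(v/Q)',\qquad\iota=0 .
\]
Again neither function is zero.
\vspace{0.5em}

In both cases, write $\tau_i=t_iz^{-2}+O(z^{-3})$ and $k_i=\bar t_i/n$. The relations for $J$ and $I$ become
\begin{gather}
\tau_1\tau_2=k_1\tau_2+k_2\tau_1,\label{eq:mob}\\
k_1k_2(\tau_1^2+\iota\tau_2^2+n\sigma)-(n-1)\tau_1'\tau_2'\in\operatorname{span}\{\tau_1,\tau_2\},\notag
\end{gather}
where we used \eqref{eq:mob} to absorb multiples of $\tau_1\tau_2$.

Put $X=\tau_1-k_1$. Then \eqref{eq:mob} says that $X(\tau_2-k_2)=k_1k_2$. Both factors are nonconstant, so $k_1k_2\ne0$ and $\tau_2$ is a M\"obius transform of $\tau_1$. In particular, $\tau_1$ and $\tau_2$ have no common pole, and they have the same number of poles counted with multiplicity. Since $\tau_2'=-k_1k_2X'/X^2$, there are constants $\lambda_1,\lambda_2$ such that
\begin{equation}\label{eq:ode}
n\sigma+(n-1)(X'/X)^2+\tau_1^2+\iota\tau_2^2+\lambda_1\tau_1+\lambda_2\tau_2=0 .
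\end{equation}

\subsection{A residue count}
\begin{proof}[Proof of Proposition~\ref{prop:equal}]
The coefficient of $z^{-2}$ at infinity in \eqref{eq:ode} gives
\begin{equation}\label{eq:sum}
\lambda_1t_1+\lambda_2t_2=2n^2 .
\end{equation}
Let $m_\alpha$ be the order of vanishing of $PQ$ at $\alpha$, so that $\sigma=-\sum_\alpha m_\alpha(z-\alpha)^{-2}$. Let $N_i$ be the sum of $m_\alpha$ over the poles of $\tau_i$. Then $N_1+N_2\le2n$. We will show that the numbers $\lambda_it_i$ are real and satisfy
\begin{equation}\label{eq:claim}
\lambda_1t_1<nN_1,\qquad\lambda_2t_2\le nN_2 .
\end{equation}
This contradicts \eqref{eq:sum}.

A pole $\alpha$ of $\tau_i$ has order at most $m_\alpha$. For $\tau_2$ in Case B, this holds because $u/P=-v/Q$ has a pole of order at most $m_\alpha/2$. In the other cases the poles are simple and lie at zeros of $PQ$. Each $\tau_i$ vanishes to order at least two at infinity, so it has at least two poles with multiplicity. Hence $N_i\ge2$ and $n\ge2$.
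\vspace{0.5em}

\noindent\emph{Step 1: The residues of $\tau_1$ have equal modulus.}
At a pole $\alpha$, write $\tau_1=\rho_\alpha/(z-\alpha)+r_\alpha+O(z-\alpha)$. As $\tau_2$ is regular there, $\rho_\alpha$ is also the residue of $\tau$. It is thus an integer with $1\le|\rho_\alpha|\le\min(m_\alpha,n)$. The double pole in \eqref{eq:ode} gives
\begin{equation}\label{eq:double}
\rho_\alpha^2-1=n(m_\alpha-1).
\end{equation}
If $|\rho_\alpha|>1$, then $m_\alpha\ge|\rho_\alpha|$ yields $|\rho_\alpha|\ge n-1$. The value $n$ is excluded because $n$ divides $\rho_\alpha^2-1$. So $|\rho_\alpha|\in\{1,n-1\}$.

The residues sum to zero. If one of them has modulus $n-1$, then $N_1\ge2n-2$, and so $N_2\le2$. In that case $\tau_2$, and hence $\tau_1$, has exactly two poles with multiplicity, and the two residues of $\tau_1$ are opposite. In all cases, therefore, $|\rho_\alpha|=\rho$ does not depend on $\alpha$.
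\vspace{0.5em}

\noindent\emph{Step 2: The bound for $\tau_1$.}
The residue of \eqref{eq:ode} at $\alpha$ gives
\[
\lambda_1\rho_\alpha=-2\Bigl(1-\frac{n-1}{\rho^2}\Bigr)\rho_\alpha r_\alpha-\frac{2(n-1)}{\rho^2}k_1\rho_\alpha .
\]
Since $\tau_1=\sum_\alpha\rho_\alpha/(z-\alpha)$ and $\sum_\alpha\rho_\alpha=0$, we have
\[
\sum_\alpha\alpha\rho_\alpha=t_1,\qquad
\sum_\alpha\alpha\rho_\alpha r_\alpha=\sum_{\alpha\ne\alpha'}\frac{\alpha\rho_\alpha\rho_{\alpha'}}{\alpha-\alpha'}=\frac12\sum_{\alpha\ne\alpha'}\rho_\alpha\rho_{\alpha'}=-\frac12\sum_\alpha\rho^2 .
\]
Multiplying the residue identity by $\alpha$ and summing, we obtain
\[
\lambda_1t_1=\sum_\alpha(\rho^2-n+1)-\frac{2(n-1)}{n\rho^2}|t_1|^2 .
\]
By \eqref{eq:double}, $\rho^2-n+1=nm_\alpha-2(n-1)<nm_\alpha$. This proves the first inequality in \eqref{eq:claim}.
\vspace{0.5em}

\noindent\emph{Step 3: The bound for $\tau_2$.}
In Case A, equation \eqref{eq:ode} is symmetric in $\tau_1$ and $\tau_2$, and Steps 1 and 2 apply to $\tau_2$.

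In Case B we may assume that $\lambda_2\ne0$. A pole $\alpha$ of $\tau_2$ is a zero of $X$, say of order $l_\alpha$. The function $\tau_2$ has no residues, since it is a derivative. So \eqref{eq:ode} gives
\[
\lambda_2\tau_2=\sum_\alpha\frac{nm_\alpha-(n-1)l_\alpha^2}{(z-\alpha)^2},
\]
where the sum is over the poles of $\tau_2$. Hence $\lambda_2t_2\le nN_2$. This proves \eqref{eq:claim}, and with it Proposition~\ref{prop:equal} and Theorem~\ref{thm:line}.
\end{proof}

\section{Comments, generalizations and extensions}

\subsection{Proof of Corollary~\ref{cor}}
(i) We have $\xi\cdot\nabla\log z^{\alpha-\kappa}=\sum_q\xi_q(\alpha_q-\kappa_q)/z_q$. So $(e_\alpha,e_\kappa)$ is transversal when all coordinates differ, and Theorem~\ref{thm:lip} applies. By the proof of Proposition~\ref{prop:part}, its partners arise, modulo $\Gr$, by exchanging $\alpha_q$ and $\kappa_q$ in some of the coordinates. If $\alpha_q=\kappa_q$ for some $q$, apply Theorem~\ref{thm:half}(ii) with $R=z_q^{\alpha_q}$.

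(ii) For $d=1$ this follows from Theorem~\ref{thm:line}. Let $d\ge2$, put $Q=Bg_0^\vee$, and let $P_0$ be any polynomial. Take $n>\max(d,\deg P_0)$. Choose linear forms $\ell_1,\dots,\ell_n$ that span the dual of $\C^d$, are pairwise non-orthogonal, and do not divide $Q_\tp$. Put $P=P_0+\eps\ell_1\cdots\ell_n$ with $\eps\neq0$ small.

Each $\ell_i$ is a factor of the reduced numerator of $P_\tp/Q_\tp$. If this ratio is constant in a direction $\xi$, then $\ell_i(\xi)=0$ for all $i$, so $\xi=0$. Thus $(P,Q)$ is transversal. If $P/Q$ split, then by taking leading parts we would find that each $\ell_i$ depends only on $z'$ or only on $z''$. Both kinds would occur, and two of the forms would be orthogonal. So $P/Q$ does not split, and Theorem~\ref{thm:lip} applies. \qed

\subsection{Known windows}
When the window is not perturbed, no hypothesis on $(P,Q)$ is needed. With $v=0$, equation \eqref{eq:limit} forces $u=0$. If $\Lambda(u,0)=0$, then $uQ=\dot D_0\in V$, so $\deg u\le\deg P$, and $u\in i\R P$ by \eqref{eq:imag}. The argument of Section~\ref{s:finish} then gives
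\[
\inf_{|\lambda|=1}\|F-\lambda P\|\le M\,\delta(F,Q)
\]
for $F$ near $P$. This extends to all $F\in\Fo$ by \eqref{eq:amb} and \cite[Proposition 2.3]{BPRT}. For $Q=e_\kappa$ we obtain a short proof of \cite[Theorem 1.5]{BPRT}, whose full proof is given there in Lean.

\subsection{Further questions}
Blind stability, with any exponent, can fail at very regular pairs. For $d=1$ and $0<|s|<1$, a Gaussian integral gives
\[
\bigl|[e^{sz^2/2},e^{-sz^2/2}]\bigr|=(1+|s|^2)^{-1/2}\exp\frac{|s|^2|z|^2}{1+|s|^2}.
\]
This depends only on $|s|$. So there are pairs arbitrarily close to $(1,1)$ with a continuum of inequivalent partners. We leave the following questions open.
\begin{enumerate}
\item For polynomial pairs in dimension $d\ge2$, is a common factor as in Theorem~\ref{thm:half}(ii), in suitable unitary coordinates, the only obstruction to Lipschitz stability? Does the exponent $1/2$ always hold?
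\item How fast does the Lipschitz constant in Theorem~\ref{thm:line} grow as $g_0$ approaches $\C f_0^\vee$?
\item Are there stable pairs whose window has compact support?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ADGY} R.~Alaifari, I.~Daubechies, P.~Grohs and R.~Yin, \emph{Stable phase retrieval in infinite dimensions}, Found. Comput. Math. 19 (2019).

\bibitem{AG} R.~Alaifari and P.~Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. 49 (2017).

\bibitem{BEE} T.~Bendory, D.~Edidin and Y.~C.~Eldar, \emph{Blind phaseless short-time Fourier transform recovery}, arXiv:1808.07414.

\bibitem{BPRT} S.~Bertolini, J.~de Dios Pont, B.~Pineau, J.~P.~G.~Ramos and M.~A.~Taylor, \emph{$L^2$-Stability for STFT phase retrieval}, arXiv:2605.20527.

\bibitem{BDJ} A.~Bonami, B.~Demange and P.~Jaming, \emph{Hermite functions and uncertainty principles for the Fourier and the windowed Fourier transforms}, Rev. Mat. Iberoamericana 19 (2003).

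\bibitem{BGJ} A.~Bonami, G.~Garrig\'os and P.~Jaming, \emph{Discrete radar ambiguity problems}, Appl. Comput. Harmon. Anal. 23 (2007); arXiv:math/0509031.

\bibitem{BR} C.~Bortolotto and J.~P.~G.~Ramos, \emph{A complex-analytic proof of square-restricted stable phase retrieval in Fock space}, arXiv:2608.26365.

\bibitem{Bu} H.~F.~Bueckner, \emph{Signals having the same ambiguity functions}, technical report, General Electric, 1967.

\bibitem{CCD} J.~Cahill, P.~Casazza and I.~Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016).

\bibitem{FC} A.~Fannjiang and P.~Chen, \emph{Blind ptychography: uniqueness and ambiguities}, Inverse Problems 36 (2020).

\bibitem{FG} H.~F\"uhr and M.~Getter, \emph{Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces}, arXiv:2512.24169.

\bibitem{GR} P.~Grohs and M.~Rathmair, \emph{Stable Gabor phase retrieval and spectral clustering}, Comm. Pure Appl. Math. 72 (2019).

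\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem{Pe} R.~L.~Pego, \emph{Compactness in $L^2$ and the Fourier transform}, Proc. Amer. Math. Soc. 95 (1985).

\end{thebibliography}
\end{document}
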